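# A non-Gumbel limit for the maximum of a two-parameter normed empirical moment generating function process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stewart & Robinson derived Gumbel limits for maxima of one-parameter normed empirical moment generating function processes by means of a Gaussian approximation. We give a two-parameter example, a bivariate generalised hyperbolic distribution, in which the approximation holds at the required rate but the Gumbel limit fails. The squared maximum is $\log\log n-3\log\log\log n+O_p(1)$. Its limit law is a Gumbel law randomly shifted by a critical Gaussian multiplicative chaos, and no affine normalisation of the maximum gives an extreme value distribution. In the same example, the likelihood ratio statistic for homogeneity in a two-component mixture exceeds the squared maximum by an amount tending to infinity in probability.

**Keywords:** Empirical moment generating function, log-correlated Gaussian field, derivative martingale, generalised hyperbolic distribution, mixture models.

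**AMS subject classifications:** 62E20, 60G70, 60G60.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $F$ on $\mathbb R^d$. Put $Fg=\int g\,dF$ and $\mathbb G_ng=n^{-1/2}\sum_i[g(X_i)-Fg]$. Let $m(\theta)=\int e^{\theta\cdot x}dF(x)$ and $\Theta=\{\theta\mid m(\theta)<\infty\}$. The normed empirical moment generating function (emgf) process and its maximum are
$$S_n(\theta)=\mathbb G_ng_\theta,\qquad g_\theta(x)=e^{\theta\cdot x}/m(2\theta)^{1/2},\qquad M_n=\sup_{\theta\in\Theta/2}S_n(\theta).$$

For the standard normal distribution, Bickel & Chernoff (1993) found a sequence $a_n\to\infty$ such that
$$P\{a_n(M_n-a_n)+\log2\pi\le y\}\to\exp\{-e^{-y}\}.\tag{1}$$
Stewart & Robinson (2004) extended (1) to other distributions on the line, sometimes replacing $\Theta/2$ by sets increasing to it. Their argument has two steps. A condition on the envelope $\breve g=\sup_\theta g_\theta$ gives a Gaussian approximation with error $o_p(1/a_n)$. Further conditions, which they check for the normal, Poisson and gamma distributions, give a Gumbel limit for the Gaussian maximum.

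The main application is to tests of homogeneity in mixtures. For normal location mixtures the likelihood ratio statistic is asymptotically equivalent to $M_n^2$ (Liu & Shao, 2004); see also Liu *et al.* (2003) and Azaïs *et al.* (2006). Pilla & Loader (2005) treat several parameters ranging over a compact set.

We show that with two parameters the first step can succeed while both (1) and the equivalence with the likelihood ratio fail. From now on $F$ is the distribution on $\mathbb R^2$ with density
$$f(x)=\frac{K_1\big(\sqrt{1+|x|^2}\big)}{2\pi K_0(1)\sqrt{1+|x|^2}},\tag{2}$$
where $K_0$ and $K_1$ are modified Bessel functions. This is a generalised hyperbolic distribution of index zero (Barndorff-Nielsen, 1978). It is smooth and rotation invariant, and it generates a regular exponential family. We prove that, with $a_n^2=\log\log n-3\log\log\log n$,
$$P\{a_n(M_n-a_n)\le y\}\to E\exp\{-\mathcal Ze^{-y}\},\tag{3}$$
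where $\mathcal Z$ is a positive random variable of infinite mean, identified below up to a constant factor.

The cause is that, near the boundary circle of $\Theta/2$, the emgf process is a normed log-correlated field. Centrings and limits like those in (3) originate with branching Brownian motion (Bramson, 1978; Lalley & Sellke, 1987). They were obtained for classes of log-correlated Gaussian fields by Madaule (2015) and Ding *et al.* (2017). We know of no earlier instance for an emgf process. Those convergence theorems do not cover our supremum, which runs over the smoothing scale as well as the position, with a norming that depends on the scale. We therefore give a direct proof. It adapts the barrier and second moment methods of Aïdékon (2013), Madaule (2015) and Bramson *et al.* (2016), and the martingale construction of Duplantier *et al.* (2014).

Section 2 describes the Gaussian field and its maximum, and section 3 connects it with $S_n$. Section 4 contains the main result, and section 5 treats the likelihood ratio statistic. The longer proofs are collected in section 6.

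## 2 Gaussian preliminaries

The density (2) is that of $X=U^{1/2}N$. Here $N$ is standard bivariate normal, and $U$ is independent of $N$ with density $e^{-(u+1/u)/2}/(2K_0(1)u)$. Hence $\Theta$ is the open unit disc and
$$m(z)=\sigma(z)/K_0(1),\qquad \sigma(z)=K_0\big(\sqrt{1-|z|^2}\big).$$
We use the parameter $z=2\theta$. Write $\mathbb T$ for the unit circle and $m_*$ for the value of $m$ on the circle of radius $1/2$.

Define $u_s$ by $2s=\int_0^{u_s}e^{-1/(2u)}\,du/u$. Then
$$e^{-2s}u_s\ \ (s\to\infty)\quad\text{and}\quad e^{2\sigma(z)}(1-|z|^2)\ \ (|z|\uparrow1)\quad\text{have finite positive limits.}\tag{4}$$

Let $W$ be white noise on $(0,\infty)\times\mathbb R^2$, and let $\mathscr F_s$ be generated by the noise up to time $s$. Put $\alpha_s(z)=e^{-u_s(1-|z|^2)/4}$ and $\psi_s(x)=(u_s/2\pi)^{1/2}e^{-u_s|x|^2/4}$. Take a jointly continuous version of
$$H_t(z)=\sqrt2\int_0^t\!\!\int\alpha_s(z)\,\psi_s(x-z)\,W(ds,dx).\tag{5}$$
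Its covariance is
$$EH_t(z)H_t(z')=2\int_0^t\alpha_s(z)\alpha_s(z')\,e^{-u_s|z-z'|^2/8}\,ds.\tag{6}$$
For $|z|<1$ we may take $t=\infty$, and then the variance is $2\sigma(z)$. Write $\xi=H_\infty(0)$.

For $\zeta\in\mathbb T$, the process $V_s(\zeta)=2s-H_s(\zeta)$ is a Brownian motion with drift 2 and variance 2 per unit time. Integrating with respect to arc length, define the additive and derivative martingales
$$\Pi_s=\int_{\mathbb T}e^{s-V_s(\zeta)}d\zeta,\qquad D_s=\int_{\mathbb T}V_s(\zeta)e^{s-V_s(\zeta)}d\zeta .$$
Finally put $\mu_t=2t-\frac32\log t$ and
$$\Gamma_t(z)=\big(t/\sigma(z)\big)^{1/2}\,[H_t(z)-m(z/2)\xi],\qquad \Gamma_t^*=\sup_{|z|<1}\Gamma_t(z).$$

**Theorem 2.1.** *Almost surely $\Pi_s\to0$ and $D_s\to D\in(0,\infty)$. We have $ED=\infty$ and $ED^p<\infty$ for $0<p<1$. There is a constant $\kappa\in(0,\infty)$ such that, for every real $y$,*
$$\lim_{t\to\infty}P\{\Gamma_t^*-\mu_t\le y\}=E\exp\{-\kappa De^{-m_*\xi-y}\}.\tag{7}$$

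The variable $D$ is the total mass of the critical multiplicative chaos of the boundary field, whose covariance is $2K_0(|\zeta-\zeta'|/2)$. The proof is in section 6.1.

## 3 Constructing the Gaussian approximation

Let $h_z(x)=(2K_0(1))^{1/2}e^{z\cdot x/2}$, so that $S_n(z/2)=(2\sigma(z))^{-1/2}\mathbb G_nh_z$. Write $\ell=\log n$ and define $t=t_n$ by $u_t=\ell$. By (4), $2t-\log\log n$ converges. For use in section 5, we state the approximation on a disc of radius
$$\rho_n=(1+12\ell^{-1}\log t)^{1/2}>1.$$

**Theorem 3.1.** *For the distribution (2), the sample and $W$ can be constructed on a common probability space, for each $n$, so that*
$$\sup_{|z|\le\rho_n}\big|\mathbb G_nh_z-H_t(z)+m(z/2)\xi\big|=O_p(\ell^{-1/5}).$$
*In particular, $\sup_{|z|<1}|S_n(z/2)-(2t)^{-1/2}\Gamma_t(z)|=O_p((\log n)^{-1/5})$.*

The proof is in section 6.2.

**Remarks.** By (2),
$$\text{the density of }|X|\text{ at }r\text{ is at most }C(1+r)^{-1/2}e^{-r}.\tag{8}$$
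Since $m\ge1$, it follows that $\breve g(x)P(|X|\ge|x|)^{1/2}\le C(1+|x|)^{-1/4}$. So the radial version of the envelope condition in Theorem 3.1 of Stewart & Robinson (2004) holds with rate $(\log n)^{-1/4}$. This is the rate they find for the normal distribution.

What fails is their condition on long-range dependence. If $\theta_2$ lies on the segment joining $\theta_1$ to $\theta_3$, convexity of $\log m$ gives
$$Fg_{\theta_1}g_{\theta_3}\le (Fg_{\theta_1}g_{\theta_2})(Fg_{\theta_2}g_{\theta_3}).$$
Thus correlations are submultiplicative along a line. There is no such constraint along a circle. By (6), if $\sigma(z)=\sigma(z')=t$ and $|z-z'|=e^{-\tau t}$ with $0<\tau<1$, then $Fg_{z/2}g_{z'/2}\to\tau$.

## 4 Main Result

**Theorem 4.1.** *Let $F$ have density (2) and, for large $n$, let $a_n=(\log\log n-3\log\log\log n)^{1/2}$. There is a constant $\kappa_*\in(0,\infty)$ such that, with $\mathcal Z=\kappa_*De^{-m_*\xi}$,*
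$$P\{a_n(M_n-a_n)\le y\}\to\Psi(y)=E\exp\{-\mathcal Ze^{-y}\}$$
*for every real $y$. As $y\to\infty$,*
$$e^y[1-\Psi(y)]\to\infty,\qquad 1-\Psi(y)=O(e^{-py})\quad\text{for each }p<1.\tag{9}$$
*No affine normalisation of $M_n$ converges in law to an extreme value distribution, even along a subsequence.*

*Proof.* Theorems 2.1 and 3.1 give
$$M_n^2=2t-3\log t+2(\Gamma_t^*-\mu_t)+o_p(1),$$
and $2t-3\log t-a_n^2$ converges. Also $a_n(M_n-a_n)=(M_n^2-a_n^2)/2+o_p(1)$. The limit now follows from (7).

Tilting $P$ by $e^{-m_*\xi}$ shifts $H_s(\zeta)$ by $-m_*\mathrm{Cov}(H_s(\zeta),\xi)$. This shift does not depend on $\zeta\in\mathbb T$, and it converges as $s\to\infty$. Since $\Pi_s\to0$, it multiplies $D$ by a positive constant. Hence $E\mathcal Z=\infty$, and monotone convergence gives the first part of (9). For $0<p<1$, Hölder's inequality gives $E\mathcal Z^p<\infty$, and $1-e^{-x}\le x^p$ gives the second part.

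No Gumbel law satisfies (9), whatever its location and scale. The Fréchet and Weibull types are excluded because $0<\Psi<1$ on the whole line. The last assertion follows from the convergence of types theorem. □

We do not obtain $\kappa_*$ in closed form.

## 5 The likelihood ratio statistic

The likelihood ratio statistic for testing $F$ against a mixture of $F$ with another member of its exponential family is
$$\Lambda_n=2\sup_{0\le p\le1,\ \theta\in\Theta}\ \sum_{i=1}^n\log\big\{1-p+p\,e^{\theta\cdot X_i}/m(\theta)\big\}.$$

**Theorem 5.1.** *For samples from (2), $\Lambda_n\ge\log\log n-O_p(1)$. Consequently*
$$\Lambda_n-M_n^2\ge3\log\log\log n-O_p(1).$$

So if $\Lambda_n$ is referred to the critical value of $M_n^2$ at any fixed level in $(0,1)$, the size of the test tends to one. Parameters just outside $\Theta/2$, where $S_n$ is undefined, are enough to produce this excess. We prove only the lower bound for $\Lambda_n$; see section 6.3.

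## 6 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 6.1 Proof of Theorem 2.1

Here $t$ is a real parameter tending to infinity. We first locate the paths $V_\cdot(\zeta)$ that produce large values, and then apply a Poisson approximation conditionally on $\mathscr F_k$.

**Truncation.** Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to 1 for $|x|\le1/4$ and to 0 for $|x|\ge1/2$. For an integer $k\ge1$, define $H^k$ as in (5), but for $s>k$ replace $\psi_s(x)$ by $\psi_s(x)\chi(e^sx/s)$, rescaled to unit $L^2$ norm. By (4), the change in the kernel and in its derivatives of order at most two has $L^2$ norm at most $Ce^{-cs^2}$. The inequalities of Sobolev and Doob therefore give
$$\sup_t\sup_{|z|\le1}|H_t^k(z)-H_t(z)|\xrightarrow{P}0\qquad(k\to\infty).\tag{10}$$

The field $H^k$ is rotation invariant in law and agrees with $H$ up to time $k$. Each path $V_\cdot(\zeta)$ keeps its law. The inner product of the kernels at $\zeta,\zeta'\in\mathbb T$ is at most $Ce^{-u_s|\zeta-\zeta'|^2/8}$. After a time $q\ge k$, points at distance at least $qe^{-q}$ use disjoint parts of the noise.

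The estimates from here to the end of Lemma 6.4 hold for $H$ and for every $H^k$, with constants independent of $k$. The exception is Lemma 6.4(c), which concerns $H^k$ only. We omit the superscript.

**Local oscillation.** For $s\ge1$, let $\mathbb T_s$ consist of $\lceil2\pi e^s\rceil$ equally spaced points of $\mathbb T$. Fix $\lambda\ge1$, on which constants may depend. For $\zeta\in\mathbb T$ let
$$\mathcal N_s(\zeta)=\{z\mid |z|\le1,\ e^s|z-\zeta|\le\lambda,\ e^{2s}(1-|z|^2)\le\lambda\}.$$
For $1\le j\le\lceil s\rceil$, let $\omega_j$ be the supremum of
$$|(H_r-H_{r'})(z)-(H_r-H_{r'})(\zeta)|$$
over $z\in\mathcal N_s(\zeta)$ and $r,r'\in[(s-j)^+,s-j+1]$. With an empty supremum read as zero, put
$$\omega_0=\sup_{s-1\le r\le s}|V_r(\zeta)-V_s(\zeta)|+\sup_{r\ge s}\ \sup_{z\in\mathcal N_s(\zeta),\ \sigma(z)\le s}|H_r(z)-H_s(z)|,$$
and let $\Omega_s(\zeta)=\sum_{j\ge0}\omega_j$. Each $\omega_j$ depends only on the noise after time $s-j-1$.

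Define $Q$ by $dQ=e^{s-V_s(\zeta)}dP$. Under $Q$ the noise acquires a deterministic drift, and $V_r(\zeta)$, $r\le s$, is a Brownian motion without drift.

Consider the metric $e^s|z-z'|+e^{2s}\big||z|^2-|z'|^2\big|$, in which $\mathcal N_s(\zeta)$ is a bounded subset of a three-dimensional normed space. For $r\le s$, the kernel $\alpha_r(z)\psi_r(\cdot-z)$ is Lipschitz into $L^2$ with constant $Ce^{r-s}$. For $r\ge s$ and $\sigma(z)\le s$, its norm and Lipschitz constant are at most $C\exp\{-ce^{2(r-s)}\}$. The drift under $Q$ changes $\omega_j$ by at most $Ce^{-j}$. Lévy's maximal inequality in time, followed by the inequalities of Dudley and Borell, gives
$$Q(\omega_j>ve^{-j})\le Ce^{-cv^2},\qquad v\ge0.\tag{11}$$

**Brownian estimates.** Let $\varphi_r$ be the $N(0,2r)$ density. The transition density of driftless Brownian motion killed at zero is $p_r(v,w)=\varphi_r(w-v)-\varphi_r(w+v)$. It satisfies
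$$p_r(v,w)\le C\frac{v\wedge w}{r},\qquad|\partial_vp_r(v,w)|\le\frac{Cw}{r^{3/2}},\qquad\int_0^\infty p_r(v,w)\,dw\le\frac{Cv}{r^{1/2}}.\tag{12}$$

Suppose instead that the killing barrier jumps by $\delta\in\mathbb R$ at a time $r_1\in[r/5,4r/5]$. Measuring heights from the barrier, the transition density is
$$\tilde p_r(v,w)=\int_0^\infty p_{r_1}(v,x)\,p_{r-r_1}((x-\delta)^+,w)\,dx.$$
By (12),
$$\tilde p_r(v,w)\le Cvw\,r^{-3/2},\qquad|\tilde p_r(v,w)-p_r(v,w)|\le Cvw|\delta|r^{-2}.\tag{13}$$
Also $r^{3/2}p_r(v,w)\to(4\pi)^{-1/2}vw$, locally uniformly.

**Lemma 6.1.** *Let $s,w,\beta\ge1$. Let $\gamma$ be a function on $[0,s]$ with $\gamma(0)=-\beta$, constant apart from at most one jump, located in $[s/2,2s/3]$. Define*
$$\mathcal R(a)=\{V_r(\zeta)\ge\gamma(r)-2a\text{ for }r\le s,\ \ V_s(\zeta)\le\gamma(s)+w+a\}.$$
*Write $\Omega=\Omega_s(\zeta)$ and $\varpi=\beta w^2e^{\gamma(s)+w-s}s^{-3/2}$. Then, for $v\ge0$ and $j_0\ge1$,*
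$$P\{\mathcal R(\Omega),\ \Omega\ge v\}\le C\varpi e^{-v},\qquad P\Big\{\mathcal R(0),\ \sum_{j>j_0}\omega_j>e^{-j_0/2}\Big\}\le C\varpi e^{-j_0}.$$

*Proof.* We claim that, for $x\ge0$,
$$Q\{\mathcal R(a),\ \omega_j>xe^{-j}\}\le C\beta w^2(1+a)^3(1+j)^{3/2}e^{-cx^2}s^{-3/2}.\tag{14}$$
If $j+1>s/8$, this follows from (11). Otherwise condition on the noise after $s'=s-j-1$. At time $s'$ the height above $\gamma-2a$ is at most $w+3a+|V_s(\zeta)-V_{s'}(\zeta)|$. Apply (13) on $[0,s']$, and then the Cauchy–Schwarz inequality and (11). This proves (14).

On $\mathcal R(a)$ we have $dP/dQ\le e^{\gamma(s)+w+a-s}$. If $a-1\le\Omega<a$ for an integer $a\ge2$, then $\mathcal R(\Omega)$ implies $\mathcal R(a)$, and $\omega_j>cae^{-j/2}$ for some $j$. Use (14) with $x=cae^{j/2}$, and sum over $j$ and over $a>v$. The case $\Omega<1$ needs only (13). This gives the first bound.

The second event forces $\omega_j>ce^{-j/2}$ for some $j>j_0$. Sum (14) with $a=0$ over these $j$. □

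**Lemma 6.2.** *Let $E_\beta=\{V_s(\zeta)>-\beta\text{ for all }s\ge0,\ \zeta\in\mathbb T\}$, where $\beta\ge1$. Then $P(E_\beta^c)\le C\beta e^{-\beta}$. Almost surely $\Pi_s\to0$ and $D_s\to D\in[0,\infty)$, and $ED^p<\infty$ for $0<p<1$.*

*Proof.* On $E_\beta^c$, let $s$ be the first integer such that $V_r(\eta)\le-\beta$ for some $r\le s$ and $\eta\in\mathbb T$. At the point of $\mathbb T_s$ nearest to $\eta$, the event $\mathcal R(\Omega)$ holds with $\gamma\equiv-\beta$ and $w=1$. Sum the bound of Lemma 6.1 over $\mathbb T_s$ and over $s$ to get the first assertion.

The martingale $\Pi_s$ is nonnegative, and $E(\Pi_s;E_\beta)\le C\beta s^{-1/2}$ by (12). Hence $\Pi_s\to0$. Next,
$$\int_{\mathbb T}(\beta+V_s)e^{s-V_s}\,1\{\min_{r\le s}V_r>-\beta\}\,d\zeta\tag{15}$$
is a nonnegative martingale with mean $2\pi\beta$. On $E_\beta$ it equals $D_s+\beta\Pi_s$. So $D$ exists and
$$P(D>x)\le C\beta e^{-\beta}+2\pi\beta/x.$$
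Taking $\beta=\log x$ gives the moments. □

Given $\beta$, a real $L$ and an integer $b\ge1$, put $\gamma_b(r)=-\beta$ for $r<t/2$ and $\gamma_b(r)=L-b$ for $r\ge t/2$. Define
$$B(\zeta)=\{V_r(\zeta)\ge\gamma_b(r)\text{ for }r\le t,\ V_t(\zeta)\le L+b\},$$
$$\mathcal L(\zeta)=\{V_t(\zeta)\le L+\Omega_t(\zeta)\}.$$
Unions and sums over $\zeta$ below are over $\mathbb T_t$.

**Lemma 6.3.** *If $L\le\frac32\log t+C_0$ and $t\ge t_0(\beta,C_0)$, then*
$$P\Big\{E_\beta\cap\bigcup_\zeta[\mathcal L(\zeta)\setminus B(\zeta)]\Big\}\le C\beta e^{L}t^{-3/2}e^{-b/20},\qquad P\Big\{E_\beta\cap\bigcup_\zeta\mathcal L(\zeta)\Big\}\le C\beta e^Lt^{-3/2}.$$

*Proof.* The second bound follows from the first with $b=1$, together with Lemma 6.1. For the first, we express probabilities as multiples of $\beta e^Lt^{-3/2}$.

Suppose $E_\beta$ and $\mathcal L(\zeta)\setminus B(\zeta)$ occur, and put $\underline V=\min_{t/2\le r\le t}V_r(\zeta)$. If $\underline V\ge L-b$, then $\Omega_t(\zeta)>b$. By Lemma 6.1 this case contributes $Cb^2e^{-b}$.

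Otherwise $L-i-1\le\underline V<L-i$ for an integer $i$ with $b\le i\le L+\beta$. Put $\nu=e^{i/2}$, which is at most $t/8$ for large $t$. Let $\tau$ be the first time in $[t/2,t]$ at which $V_\tau(\zeta)\le L-i$. There are three cases.

1. *$\Omega_t(\zeta)\ge i/10$.* Lemma 6.1, with $\gamma_{i+1}$ and $w=i+1$, gives the contribution $Ci^2e^{-i/10}$.

2. *$\tau>t-\nu$.* Choose $s\in\{t,t-1,\dots\}$ with $s-1<\tau\le s$. At the point of $\mathbb T_s$ nearest to $\zeta$, the event $\mathcal R(\Omega)$ holds with $\gamma_i$ and $w=1$. There are at most $\nu+1$ values of $s$, so the contribution is $Ce^{-i/2}$.

3. *$\Omega_t(\zeta)<i/10$ and $\tau\le t-\nu$.* Measure heights from $\gamma_{i+1}$ and work under $Q$. Survival to time $t/2$ has probability at most $C\beta t^{-1/2}$. During $[t/2,t-\nu]$ the path must survive and visit $[0,1]$. The transition density for doing so, from $v$ to $w$, is at most $C/t$. This follows from (12) if $v\wedge w\le1$; otherwise the density is $\varphi_r(v+w-2)-\varphi_r(v+w)$ with $r=t/2-\nu$. The final height is at most $3i$, so by (12) the last interval gives a factor $Ci^2\nu^{-1/2}$. Since $dP/dQ\le e^{L+i/10-t}$, the contribution is $Ci^2e^{i/10-i/4}$.

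Summing over $i\ge b$ completes the proof. □

Now take $L=\frac32\log t-y$. For integers $q$ write $\bar q=q\wedge(t-q)$, and for $q_0\ge1$ let
$$G(\zeta)=B(\zeta)\cap\{V_q(\zeta)\ge\gamma_b(q)+\bar q^{1/10}\text{ whenever }\bar q\ge q_0\}.$$
In the next lemma $t$ is large, and constants may depend on $\beta$, $b$ and a bound for $|y|$.

**Lemma 6.4.**

*(a) $\sum_\zeta P(B(\zeta))\le C$ and $\limsup_t\sum_\zeta P(B(\zeta)\setminus G(\zeta))\le Cq_0^{-1/5}$.*

*(b) If $q_0\le q\le t-t^{1/2}$, then $P(G(\zeta)\mid\mathscr F_q)\le Ce^{q-t}\exp\{-\bar q^{1/10}/2\}$.*

*(c) For the field $H^k$, sum $P(G(\zeta)\cap G(\eta))$ over all $\zeta,\eta\in\mathbb T_t$ with $Re^{-t}/2\le|\zeta-\eta|\le2ke^{-k}$. The upper limit of this sum as $t\to\infty$ tends to zero as $R\wedge k\to\infty$.*

*Proof.* (a) The first bound follows from Lemma 6.1. On $B(\zeta)$ we have $dP/dQ\le Ct^{3/2}e^{-t}$. If $\bar q\le t/4$, apply (13) before and after time $q$. The $Q$-probability that $B(\zeta)$ occurs with height below $\bar q^{1/10}$ at time $q$ is then at most
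$$Ct^{-3/2}\bar q^{-3/2}\int_0^{\bar q^{1/10}}w^2\,dw\le Ct^{-3/2}\bar q^{-6/5}.$$
If $\bar q>t/4$, lower the barrier to $-\beta$ throughout. The same argument gives $Ct^{-3+3/10}\log t$. Now sum over $q$.

(b) Change measure on $[q,t]$. For $q\le t/4$, (13) bounds the conditional probability by $Ce^{q-t}we^{-w}$, where $w=V_q(\zeta)+\beta$ must be at least $q^{1/10}$. For $q>t/4$, the change of measure alone gives $Ce^{q-t}t^{3/2}\exp\{-\bar q^{1/10}\}$, and here $t\le\bar q^2$.

(c) Write $\delta=|\zeta-\eta|$, and let $q$ be the least integer with $q\ge k$ and $qe^{-q}\le\delta$. Then $\delta\le Cqe^{-q}$.

If $q\le t-t^{1/2}$, the two events are independent given $\mathscr F_q$. For each $\zeta$, at most $Cqe^{t-q}$ points $\eta$ give this value of $q$. By (a) and (b), these pairs contribute at most
$$C\sum_{q\ge k}q\exp\{-q^{1/10}/2\}+o(1).$$

For the other pairs put $r=\lfloor\log(1/\delta)\rfloor$ and $\nu=t-r$. Then $\log(R/2)\le\nu\le2t^{1/2}$, and we may assume $\nu\ge q_0$. The increments $\Delta,\Delta'$ of $V(\zeta),V(\eta)$ over $[r,t]$ are $N(2\nu,2\nu)$ with covariance at most $C$. Hence
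$$E\exp\{-(1+\nu^{-1/2})\Delta-\Delta'\}\le Ce^{-2\nu}.$$
The two events require $\Delta'\le2b-\nu^{1/10}$ and $\Delta\le2b-w$, where $w$ is the height of $V_r(\zeta)$. By (13), the $P$-density of $w$ on the event of survival to time $r$ is at most $Cwe^{w-r}$. Markov's inequality now gives
$$P(G(\zeta)\cap G(\eta))\le Ce^{-r-2\nu-\nu^{1/10}}\int_0^\infty we^{-w/\sqrt\nu}\,dw=C\nu e^{-t-\nu-\nu^{1/10}}.$$
There are at most $Ce^{t+\nu}$ pairs for each $r$. Their total contribution therefore tends to zero as $R\to\infty$. □

For an integer $J\ge1$ define, for the untruncated field,
$$Y_t=\sup\{H_t(z)-\sigma(z)+t\ \mid\ |\sigma(z)-t|\le J\}-\mu_t .$$

**Lemma 6.5.** *We have $D>0$ almost surely. There is $\kappa_J\in(0,\infty)$ such that, for all real $y$ and $\mathcal E\in\mathscr F_\infty$,*
$$P(Y_t\le y,\ \mathcal E)\to E\big[\exp\{-\kappa_JDe^{-y}\};\mathcal E\big].\tag{16}$$

*Proof.* In the first three steps we use $H^k$, and write $Y_t^k$ for the corresponding supremum.

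*Step 1: counting exceedances.* Number the points $\zeta_i$ of $\mathbb T_t$ cyclically. Cut the annulus $|\sigma(z)-t|\le J$ into congruent sectors $\mathcal S_i$ centred on the directions $\zeta_i$. By (4), $\mathcal S_i\subset\mathcal N_t(\zeta_i)$ for a suitable $\lambda=\lambda(J)$. Let
$$A_i=\Big\{\sup_{z\in\mathcal S_i}[H_t(z)-\sigma(z)+t]>2t-L\Big\},$$
so that $\{Y^k_t>y\}=\bigcup_iA_i$. For an integer $R$ put
$$I_i=1\big\{B(\zeta_i)\cap A_i\setminus(A_{i+1}\cup\dots\cup A_{i+R})\big\},\qquad I_i'=I_i\,1\{G(\zeta_i)\}.$$

The event $A_i$ implies $V_t(\zeta_i)\le L+J+\Omega_t(\zeta_i)$. Apply Lemma 6.2, and Lemma 6.3 with $L+J$ and $b-J$. If $\beta$ and then $b$ are large, then outside an event of arbitrarily small probability every $A_i$ that occurs is accompanied by $B(\zeta_i)$.

In that case, if some $A_i$ occurs but every $I_i$ vanishes, at least $|\mathbb T_t|/R$ of the events $B(\zeta_i)$ occur. By Lemma 6.4(a) this has probability $o(1)$. The same lemma allows us to replace $I_i$ by $I_i'$ when $q_0$ is large. So $\{Y_t^k\le y\}$ and $\{\sum_iI_i'=0\}$ differ by an event of arbitrarily small limiting probability, uniformly in $R$ and $k$.

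*Step 2: Poisson approximation.* We use Theorem 1 of Arratia *et al.* (1989). Suppose that each indicator $I_i'$, with mean $p_i$, is independent of the family of those indexed outside a set $\mathcal B_i\ni i$. Then
$$\Big|P\Big(\sum_iI_i'=0\Big)-e^{-\sum_ip_i}\Big|\le\sum_i\sum_{l\in\mathcal B_i}p_ip_l+\sum_i\sum_{l\in\mathcal B_i\setminus\{i\}}EI_i'I_l'.$$
For large $t$ this applies conditionally on $\mathscr F_k$, with $\mathcal B_i=\{l\mid|\zeta_l-\zeta_i|\le2ke^{-k}\}$.

By Lemma 6.4(a) and (b), the first double sum has expectation at most $Ck\exp\{-k^{1/10}/2\}$. We have $I_iI_l=0$ when the cyclic distance between $i$ and $l$ lies in $[1,R]$, so Lemma 6.4(c) controls the second. Both are small when $R$ and $k$ are large.

*Step 3: the conditional mean.* Enlarge $\lambda$ so that $\mathcal N_t(\zeta_i)$ contains $\mathcal S_i,\dots,\mathcal S_{i+R}$. Fix an integer $j_0$ and put $s=t-j_0$. Write $V_r=V_r(\zeta_i)$ and $\Delta=V_t-V_s$, and let
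$$T_l=\sup_{z\in\mathcal S_{i+l}}[H_t(z)-H_s(z)-2j_0-\sigma(z)+t],\qquad0\le l\le R.$$
Then $A_{i+l}=\{V_s<L+T_l+\varepsilon_l\}$, where $|\varepsilon_l|\le\sum_{j>j_0}\omega_j$ and the $\omega_j$ are the terms of $\Omega_t(\zeta_i)$. Define $I_i''$ as $I_i$, but with every $\varepsilon_l$ replaced by zero.

If $I_i\ne I_i''$, then $B(\zeta_i)$ occurs, and either $\sum_{j>j_0}\omega_j>e^{-j_0/2}$ or $|V_s-L-T_l|\le e^{-j_0/2}$ for some $l$. Lemma 6.1 bounds the first possibility. For the second, condition under $Q$ on the noise after time $s$. The height of $V_s$ is at most $2b+|\Delta|$, and in that range its density is at most $C(1+|\Delta|)t^{-3/2}$, by (13). Hence
$$\limsup_t\sum_iE|I_i-I_i''|\le Cj_0^{1/2}e^{-j_0/2},\tag{17}$$
where $C$ may depend on $R$ but not on $k$ or $j_0$.

Given survival to time $s$ and height $w$ at that time, $I_i''=1$ with probability
$$\pi_t(w)=P\Big\{w+\min_{s\le r\le t}(V_r-V_s)\ge0,\ \ w+\Delta\le2b,\ \ \max_{1\le l\le R}T_l\le w-b<T_0\Big\}.$$
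This does not depend on $i$ or $y$, nor on $k$ once $s>k$.

Use the coordinates $\vartheta=e^t\arg(z/\zeta_i)$ and $\varsigma=\sigma(z)-t$, in which the width of each sector tends to one. By (4), uniformly for $-j_0\le r\le0$, the factor $\alpha_{t+r}(z)$ tends to $\exp\{-c_1e^{2(r-\varsigma)}\}$. The inner product of the translated kernels tends to $\exp\{-c_2e^{2r}(\vartheta-\vartheta')^2\}$. Thus the joint covariances of $H_t-H_s$ and $V_\cdot-V_s$ converge. The Lipschitz bounds preceding (11) give tightness in the uniform norm. It follows that $\pi_t(w)\to\pi_\infty(w)$ for all but countably many $w$. Moreover $\pi_t(w)\le P(\Delta\le2b-w)$, a fixed Gaussian tail.

On the event that $V_r(\zeta)>-\beta$ for all $r\le k$ and $\zeta\in\mathbb T$,
$$E(I_i''\mid\mathscr F_k)=e^{k-s}\int_0^\infty e^{L-b+w-V_k(\zeta_i)}\,\tilde p_{s-k}(V_k(\zeta_i)+\beta,w)\,\pi_t(w)\,dw.$$
The jump in the barrier is $O(\log t)$. By (13), dominated convergence and convergence of Riemann sums, on this event
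$$\sum_iE(I_i''\mid\mathscr F_k)\to\kappa'e^{-y}(D_k+\beta\Pi_k),\qquad\kappa'=\frac{e^{j_0-b}}{\sqrt{4\pi}}\int_0^\infty we^w\pi_\infty(w)\,dw.\tag{18}$$
The constant $\kappa'$ is finite and does not depend on $k$ or $y$.

*Step 4: passage to the limit.* Given $\epsilon>0$, choose $\beta,b,q_0,R,j_0$ large, in that order. Let $|y|<1/\epsilon$ and $\mathcal E\in\bigcup_r\mathscr F_r$. Steps 1 and 2, Lemma 6.4(a), (17) and (18) show that, for all large $k$,
$$\limsup_t\Big|P(Y_t^k\le y,\ \mathcal E)-E\big[\exp\{-\kappa'e^{-y}(D_k+\beta\Pi_k)^+\};\mathcal E\big]\Big|\le\epsilon.$$
Let $k\to\infty$. By (10), Lemma 6.2 and continuity in $y$, the same bound holds with $Y_t$ and $D$ in place of $Y_t^k$ and $(D_k+\beta\Pi_k)^+$.

Now let $\epsilon\to0$ along a sequence on which $\kappa'\to\kappa_J\in[0,\infty]$. This proves (16), with the convention $\infty\cdot0=0$. It extends to $\mathcal E\in\mathscr F_\infty$ by approximation.

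It remains to show that $Y_t$ is tight, since (16) then forces $0<\kappa_JD<\infty$ almost surely. Lemmas 6.2 and 6.3 bound $Y_t$ above in probability. For the lower bound we use the following case of Theorem 1.2 of Ding *et al.* (2017). If centred Gaussian vectors indexed by $0\le v<N$ have covariances $\log N-\log_+|v-v'|+O(1)$ uniformly, then their maxima are
$$\sqrt2\log N-\tfrac{3}{2\sqrt2}\log\log N+O_p(1).$$
Take $N=\lfloor e^t\rfloor$, and let $z_v$ have argument $v/N$ and $\sigma(z_v)=t$. By (4) and (6), the result applies to $H_t(z_v)/\sqrt2$. It gives $\max_vH_t(z_v)=\mu_t+O_p(1)$, as required. □

**Completion of the proof.** Put $H_s^*=\max_{\zeta\in\mathbb T_s}[H_s(\zeta)+\Omega_s(\zeta)]$, with $\lambda$ a large absolute constant. Lemma 6.3 gives
$$P(E_\beta,\ H_s^*\ge\mu_s+v)\le C\beta e^{-v}$$
for $v\ge0$ and $s\ge t_0(\beta,0)$. For bounded $s$ the variables $H_s^*$ are tight. Therefore
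$$\max_{0\le j\le t-1}\big[H_{t-j}^*-\mu_{t-j}-2\log(1+j)\big]\le O_p(1).$$

If $\sigma(z)\le t$, then $H_t(z)\le H_s^*$, where $s$ is the least number of the form $t-j$ with $s\ge1\vee\sigma(z)$. If $\sigma(z)\ge t$, then $H_t(z)\le H_t^*$. Using $2(t\sigma)^{1/2}\le t+\sigma$, we obtain, uniformly in $z$,
$$\Gamma_t(z)\le\begin{cases}\sqrt2\,t+o_p(t),&\sigma(z)\le t/2,\\[2pt] \mu_t-\delta+3\log(2+\delta)+\Xi_t,&\sigma(z)=t-\delta,\ 0\le\delta\le t/2,\\[2pt] \mu_t-J+\Xi_t+o(1),&\sigma(z)\ge t+J,\ J\ge0\text{ fixed}.\end{cases}$$
Here $\Xi_t=O_p(1)$ does not depend on $J$. So $\Gamma_t^*-\mu_t$ is bounded above in probability. Also, the limiting probability that $\Gamma_t$ exceeds $\mu_t+y$ outside the annulus $|\sigma(z)-t|\le J$ tends to zero as $J\to\infty$.

Uniformly on the annulus, $m(z/2)\to m_*$ and
$$(\mu_t+y)(\sigma(z)/t)^{1/2}=\mu_t+y+\sigma(z)-t+o(1).$$
Lemma 6.5 gives joint convergence of $Y_t$ and $\xi$. Hence the probability that $\Gamma_t\le\mu_t+y$ throughout the annulus tends to $E\exp\{-\kappa_JDe^{-m_*\xi-y}\}$. The constants $\kappa_J$ are nondecreasing, and they are bounded because $\Gamma_t^*-\mu_t\le O_p(1)$. This proves (7) with $\kappa=\lim_J\kappa_J$.

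Finally we show that $ED=\infty$. Inserting continuous nonnegative weights in (15) shows that $V_se^{s-V_s}d\zeta$ converges weakly, almost surely, to a measure $\mathcal D$ of total mass $D$. Since $\Pi_s\to0$, the measure $e^{V_k}\mathcal D$ is the limit of $(V_s-V_k)e^{s-(V_s-V_k)}d\zeta$. It is therefore independent of $\mathscr F_k$ and rotation invariant in law. If $ED$ were finite, this would give $E(D\mid\mathscr F_k)=\Pi_kED/(2\pi)$. Letting $k\to\infty$ would then give $D=0$, contrary to Lemma 6.5. □

### 6.2 Proof of Theorem 3.1

Let $p(u,x)$ be the joint density of $(U,X)$. Completing the square gives
$$h_z(x)^2p(u,x)=u^{-1}e^{-1/(2u)}e^{-u(1-|z|^2)/2}\cdot(2\pi u)^{-1}e^{-|x-uz|^2/(2u)}.\tag{19}$$
The substitution $u=u_s$, $x=u_sx'$ defines an isometry from $L^2(p)$ onto $L^2(ds\,dx')$. By (19) it sends $h_z$ to $\sqrt2\alpha_s(z)\psi_s(x'-z)$. We may therefore regard $W$ as an isonormal process on $L^2(p)$, with
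$$H_t(z)=W(h_z1\{u\le\ell\}),\qquad m(z/2)\xi=(Fh_z)W(1).$$

Throughout, $|z|\le\rho_n$. Note that $t\asymp\log\ell$, and that $h_z(x)^2\le Ct^6e^{|x|}$ for $|x|\le\ell$. Put $r_n=\ell-60\log\ell$ and $h_z^\circ=h_z1\{|x|\le r_n\}$.

*Removing large observations.* By (8),
$$E\sup_z|\mathbb G_n(h_z1\{|x|>\ell\})|\le Cn^{1/2}E(e^{\rho_n|X|/2};|X|>\ell)\le Ct^3\ell^{-1/2}.$$
Exponentials of linear functions, restricted to a given set, form a VC-subgraph class of bounded index. For such a class with envelope $\bar h$,
$$E\sup_h|\mathbb G_nh|\le C(F\bar h^2)^{1/2}\tag{20}$$
(van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). On the shell $r_n<|x|\le\ell$ we have $F\bar h^2\le Ct^7\ell^{-1/2}$. Hence
$$\sup_z|\mathbb G_n(h_z-h_z^\circ)|=O_p(t^4\ell^{-1/4}).$$
Also $\sup_zF(h_z-h_z^\circ)=O(n^{-1/3})$.

*Coupling.* We have $h_z^\circ\le Ct^3n^{1/2}\ell^{-30}$ and $F\sup_z(h_z^\circ)^2\le C\ell$. The $z$-derivatives of order at most three of $h_z^\circ$ and of $h_z1\{u\le\ell\}$ have $L^2(p)$ norms $O(\ell^4)$, by (8) and (19). By Sobolev's inequality, the processes $\mathbb G_nh_z^\circ$, $W(h_z^\circ)$ and $H_t(z)$ have Lipschitz constants $O_p(\ell^4)$. So it suffices to work on a net of mesh $\ell^{-5}$, which has $d=O(\ell^{10})$ points.

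We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). A sum $S$ of independent centred vectors $\eta_i\in\mathbb R^d$ can be coupled with a centred Gaussian vector $T$ of the same covariance so that
$$P(|S-T|>3\delta)\le CB(1+|\log B|/d),\qquad B=d\delta^{-3}\sum_iE|\eta_i|^3.$$
For $\mathbb G_nh_z^\circ$ on the net, $\sum_iE|\eta_i|^3\le Cd^{3/2}t^3\ell^{-29}$. With $\delta=1/\ell$ this gives $B=O(t^3/\ell)\to0$. Draw $W$ from its conditional law given that $T=(W(h_z^\circ)-(Fh_z^\circ)W(1))_z$.

*Changing the truncation.* The variance of $W(h_z^\circ)-H_t(z)$ is the integral of (19) over the set on which exactly one of $u\le\ell$ and $|x|\le r_n$ holds. Put $\ell'=\ell^{1/2}\log\ell$ and split this set into three parts.

- The range $|u-\ell|\le\ell'$ contributes at most $Ct^6\ell'/\ell$.
- If $u<\ell-\ell'$, then $|x|>r_n$ forces $|x-uz|\ge\frac12u^{1/2}\log\ell$. This range contributes at most $Ct^7e^{-(\log\ell)^2/8}$.
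- If $u>\ell+\ell'$ and $|x|\le r_n$, then $h_z^2p\le Ct^6u^{-2}e^{-(u-|x|)^2/(2u)}$. This range contributes at most $Ct^6\ell e^{-(\log\ell)^2/4}$.

Thus
$$\mathrm{Var}[W(h_z^\circ)-H_t(z)]\le Ct^7\ell^{-1/2}.\tag{21}$$
A union bound shows that the largest difference on the net is $O_p(t^4\ell^{-1/4})$. All the errors above are $O_p(\ell^{-1/5})$. The last assertion of the theorem follows because $\sigma\ge K_0(1)$. □

### 6.3 Proof of Theorem 5.1

Restrict $z$ to the circle $|z|=\rho_n$, and put $b_n=(\log\ell)^{1/2}$. By (6),
$$\Sigma^2:=\mathrm{Var}\,H_t(z)=\int_0^\ell t^{6u/\ell}e^{-1/(2u)}\frac{du}u,\qquad\frac{ct^6}{\log t}\le\Sigma^2\le2t^7.$$
The range $u\le\ell/2$ contributes at most $2t^4$, which is a fraction $\epsilon_n=o(1/t)$ of the total. For arguments $\vartheta,\vartheta'\in[0,1]$, the correlation of $H_t$ is therefore at most
$$\epsilon_n+(1-\epsilon_n)\exp\{-\ell(\vartheta-\vartheta')^2/64\}.$$
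A standardised stationary Gaussian process with correlation $e^{-s^2/2}$ has maximum $(2\log T)^{1/2}+O_p((\log T)^{-1/2})$ on $[0,T]$ (Leadbetter *et al.*, 1983, Theorem 8.2.7). Take $T=(\ell/32)^{1/2}$. Slepian's lemma and Theorem 3.1 give
$$\max_z\mathbb G_nh_z/\Sigma\ge b_n-O_p(1/b_n).\tag{22}$$

We also need
$$\max_z\,n^{-1}\sum_ih_z(X_i)^2\le\Sigma^2+o_p(1).\tag{23}$$
By (8), with probability tending to one no observation has $|X_i|>\ell$. The shell $r_n<|x|\le\ell$ contributes $O_p(t^7\ell^{-1/2})$. Applying (20) to the functions $(h_z^\circ)^2$ shows that their sample means are uniformly within $o_p(1)$ of their expectations. These expectations are $\Sigma^2+o(1)$ by (21). This proves (23).

Now take $\theta=z/2$ and $p=b_nFh_z/(n^{1/2}\Sigma)$. These values are admissible for large $n$, and $np^3\to0$. The terms of the log likelihood ratio are $\log(1+\eta_i)$, where
$$\eta_i=\frac{b_n[h_z(X_i)-Fh_z]}{n^{1/2}\Sigma}\ge-p.$$
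By (23) and the boundedness of $Fh_z$, we have $\sum_i\eta_i^2\le b_n^2+o_p(1)$ uniformly in $z$. Also $\log(1+\eta)\ge\eta-\eta^2/2-p^3$ whenever $\eta\ge-p\ge-1/2$. With (22), this gives
$$\Lambda_n\ge2b_n\max_z\mathbb G_nh_z/\Sigma-b_n^2-o_p(1)\ge\log\log n-O_p(1).$$
The second assertion follows from Theorem 4.1. □
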